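\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic,booktabs}
\usepackage[hidelinks]{hyperref}

\let\eps\epsilon
\DeclareMathOperator\esc{esc}
\DeclareMathOperator\tsc{tsc}
\DeclarePairedDelimiter\floor\lfloor\rfloor
\DeclarePairedDelimiter\ceil\lceil\rceil
\DeclarePairedDelimiter\abs\lvert\rvert
\DeclarePairedDelimiter\up\langle\rangle

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Trimming the Exponent Span in the Fixed-Point Emulation of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-point emulation of matrix multiplication (GEMM) keeps the classical componentwise error bound by adding the exponent span capacity (ESC) of the inputs to the mantissa width. When that width is too large, it falls back to floating point. We show that under weak randomness assumptions on one factor, the width need not depend on the exponent span. Let $A$ be any fixed matrix with $k$ columns, and let each column of $B$ have exchangeable entries; any fixed matrix with its rows shuffled is an example. Then $r$ integer GEMMs of 57 bits and an expected $O(rk^{1/(r+1)}\log k)$ floating-point products per entry meet the double-precision bound, whatever the exponent range. The exponent $1/(r+1)$ is optimal among schemes that scale, mask, and round the inputs according to their magnitudes. For arbitrary inputs we define a \emph{trimmed} capacity, which sets aside the $q$ largest terms of each dot product. At $q=0$ it equals the ESC under the best diagonal scaling. At logarithmic $q$ it is at most zero with high probability whenever $B$ has independent entries whose laws depend only on the row. On every pair of $n\times n$ matrices, a randomized algorithm needs a width of at most 59 bits plus the positive part of this capacity, rounded up, using $O(\log^2n)$ integer GEMMs and $qn^2$ other operations up to logarithmic factors. Barring underflow and overflow, both algorithms meet the error bound on every input; only their cost is random.
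\end{abstract}

\section{Introduction}\label{sec:intro}

Fixed-point methods such as Ozaki-II~\cite{ozaki2} multiply floating-point matrices by scaling them, rounding them to integers, and forming the integer product exactly on low-precision hardware. Their cost grows with the number of bits in those integers, which we call the \emph{width}. Schwarz et al.~\cite{schwarz} proposed choosing the width from the \emph{exponent span capacity} (ESC) of the inputs. Brower, Caday, and Gunnels~\cite{bcg} sharpened this to a capacity $\esc_1$ and proved that $53+\esc_1+O(1)$ bits preserve the classical error bound of double precision (FP64).

The difficulty is that the ESC grows with the exponent range, even on data with no adversarial structure. On $1024\times1024$ matrices with independent entries $(\mathrm{rand}-0.5)\exp(10\,\mathrm{randn})$, the rules compared in~\cite{bcg} request 127 to 175 bits or give no width at all. The library studied there abandons emulation at about 100 bits. In the worst case there is a serious obstacle to doing much better. A componentwise accurate product of wide-range matrices reveals a min-plus product~\cite{yuval}. The first truly subcubic algorithm for that problem appeared only in 2026~\cite{avw}, and none is known that comes close to the cost of ordinary matrix multiplication.

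In this paper, we ask how much of this cost is real on a given input, and on average. We split the terms of a product among a few fixed-point GEMMs and a small set that is multiplied in floating point. There are three main results.
\begin{enumerate}
\item If the entries of each column of $B$ are in random order relative to $A$, then a width of 57 bits suffices for every exponent range. With $r$ integer GEMMs, about $k^{1/(r+1)}$ of the $k$ terms of each dot product are left to floating point (Theorem~\ref{t:rank}). The values of the entries are unrestricted.
\item For arbitrary inputs, the ESC can be replaced by a smaller, scaling-invariant \emph{trimmed span capacity}. For square matrices, a randomized algorithm attains it to within a constant number of bits, at an overhead that is nearly quadratic when few terms are trimmed (Theorem~\ref{t:adaptive}). With high probability this capacity adds nothing to the width if $A$ is fixed and the entries of $B$ are independent, with one arbitrary law for each row (Theorem~\ref{t:independent}).
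\item No scheme that scales, masks, and rounds according to the magnitudes of the inputs improves the exponent $1/(r+1)$ at any width fixed in advance, even for independent, identically distributed entries (Theorem~\ref{t:lower}).
\end{enumerate}
In both random models, a componentwise accurate product therefore takes essentially matrix multiplication time, with only polylogarithmic dependence on the exponent range (Corollary~\ref{c:omega}). All results are theoretical; we report no timings.

\section{Accuracy of Layered Products}\label{sec:accuracy}

This section sets up the form of computation that both algorithms use. The proofs of all our results are deferred to Section~\ref{sec:proofs}.

\subsection{Definitions}

\paragraph{Floating-Point Numbers}
Let $F$ be a binary format with $M$ mantissa bits and rounding to nearest, and put $\eps=2^{-M}$. For FP64, $M=53$. We assume throughout that no underflow or overflow occurs. The inputs are $A\in F^{m\times k}$ and $B\in F^{k\times n}$, with $3\le k\le2^{M-4}$. Zero entries are allowed. We write $\up a$ for the least power of two that is at least $\abs a$, with $\up0=0$.

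The \emph{terms} of entry $(i,j)$ are the $k$ products $a_{il}b_{lj}$, distinguished by their indices. Put $c_{ij}=\sum_la_{il}b_{lj}$ and $s_{ij}=\sum_l\abs{a_{il}b_{lj}}$. As in~\cite{bcg}, a computed entry $\hat c_{ij}$ meets \emph{Criterion~1} if
\[
\abs{\hat c_{ij}-c_{ij}}\le k\eps\,s_{ij}.
\]
We use the following bound of Jeannerod and Rump~\cite{jr}. If real numbers $x_1,\dots,x_N$ are rounded to $F$ and added in floating point in any order, the result is within $N\eps\sum\abs{x_i}$ of $\sum x_i$. In particular, a native floating-point dot product meets Criterion~1.

\paragraph{Layers}
A \emph{layer} consists of matrices $A',B'$, obtained from $A,B$ by setting some entries to zero, and positive scales $\sigma_i,d_l,\tau_j$ such that
\[
\abs{a'_{il}}\le\sigma_id_l,\qquad\abs{b'_{lj}}\le\tau_j/d_l .
\]
We call $\sigma,\tau$ its \emph{outer scales}. The layer \emph{contains} the term $a_{il}b_{lj}$ if $a'_{il}b'_{lj}\ne0$. At width $\hat M$, let $\hat a_{il}$ and $\hat b_{lj}$ be the integers nearest to $2^{\hat M}a'_{il}/(\sigma_id_l)$ and $2^{\hat M}b'_{lj}d_l/\tau_j$, with ties to even. They lie in $[-2^{\hat M},2^{\hat M}]$, so this is the width convention of~\cite{bcg}. The \emph{value} of the layer at $(i,j)$ is $2^{-2\hat M}\sigma_i\tau_j(\hat A\hat B)_{ij}$. One exact integer GEMM gives all of these values. In our algorithms every scale is a power of two.

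\paragraph{Plans}
A \emph{plan} consists of $r$ layers and a set $T$ of \emph{direct} terms, such that each nonzero term belongs to exactly one of these $r+1$ parts. To \emph{evaluate} an entry with $p$ direct terms, we round these terms and the $r$ layer values to $F$ and add them in floating point. If $p>k-2r$, we use a native dot product instead. Either way, at most $p+2r$ terms are multiplied in floating point.

\subsection{Error Bound}

\begin{proposition}\label{p:safe}
Suppose that $\sigma_i\tau_j\le2^Es_{ij}$ in every layer that contains a term of entry $(i,j)$. If $\hat M\ge M+E+2$, then the evaluated entry meets Criterion~1.
\end{proposition}

The ESC rules correspond to plans with one layer and no direct terms. Direct terms help because they contribute to $s_{ij}$ without forcing the scales upward.

\section{Achieving a Fixed Width}\label{sec:rank}

Our first algorithm chooses its layers by rank. Number the entries of each row of $A$ from $1$ to $k$ in order of decreasing magnitude, breaking ties by position. Do the same in each column of $B$, breaking ties uniformly at random.

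Suppose that some index $l$ is among the top $\alpha$ of a row and among the top $\beta$ of a column. The term at $l$ then dominates the product of \emph{any} row entry of rank above $\alpha$ with \emph{any} column entry of rank above $\beta$. So those entries can share a layer at no extra width. In random order, such an index is likely to exist once $\alpha\beta$ is somewhat larger than $k$. Algorithm~\ref{alg:rank} places $r$ pairs $(\alpha,\beta)$ along this hyperbola.

\begin{algorithm}[ht]
\caption{Emulation at width $M+4$}\label{alg:rank}
\begin{algorithmic}[1]
\REQUIRE $A\in F^{m\times k}$, $B\in F^{k\times n}$; number of layers $r\ge1$
\STATE $L\gets\ln k$; $\rho\gets(k/L)^{1/(r+1)}$
\STATE $\alpha_0\gets0$; $\alpha_t\gets\ceil{L\rho^t}$ for $1\le t\le r+1$; $\beta_t\gets\alpha_{r+1-t}$ for $0\le t\le r$
\STATE give $a_{il}$ \emph{class} $t$ if its rank lies in $(\alpha_t,\alpha_{t+1}]$
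\STATE make $a_{il}b_{lj}$ direct if $b_{lj}$ has rank at most $\beta_t$, where $t$ is the class of $a_{il}$
\FOR{$t=1,\dots,r$}
\STATE let $A_t$ keep the entries of class $t$, and let $B_t$ keep the entries of rank above $\beta_t$
\STATE $d_l\gets1$; $\sigma_i\gets\max_l\up{(A_t)_{il}}$; $\tau_j\gets\max_l\up{(B_t)_{lj}}$ \COMMENT{use 1 for a zero row or column}
\ENDFOR
\STATE let $(i,j)$ \emph{pass} if, in each layer where row $i$ and column $j$ are nonzero, $\sigma_i\tau_j$ is at most the largest value of $\up{a_{il}}\up{b_{lj}}$ over the direct terms of $(i,j)$
\RETURN the plan evaluated at width $M+4$ where entries pass, and native dot products elsewhere
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:rank}
On every input, Algorithm~\ref{alg:rank} uses $r$ integer GEMMs of width $M+4$ and meets Criterion~1. Suppose that, conditionally on row $i$ of $A$, the law of column $j$ of $B$ is invariant under permutations of its entries. Then the expected number of terms of entry $(i,j)$ multiplied in floating point is at most
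\begin{equation}\label{e:rank}
(r+1)\left(k^{\frac1{r+1}}(\ln k)^{\frac r{r+1}}+5\right).
\end{equation}
The remaining work is $O(1)$ operations for each such term, plus $O((m+n)k(r+\log k)+rmn)$.
\end{theorem}

The hypothesis holds at every entry if $A$ and $B_0$ are \emph{any} fixed matrices and $B=PB_0$ for one uniformly random permutation matrix $P$. It also holds if $B$ is independent of $A$ and each column consists of independent draws from its own law. This includes the test matrices of Section~\ref{sec:intro}, with any constant in place of $10$. For $AA^T$, it holds off the diagonal if the rows of $A$ are independent and each has exchangeable entries.

Table~\ref{tab:rank} evaluates the bound. For $r=\ceil{\ln k}$ it is $O(\log^2k)$.

\begin{table}[ht]
\centering\small
\caption{The bound~\eqref{e:rank} as a percentage of $k$, rounded up. For FP64 the width is 57 bits in every cell, for every exponent range.}\label{tab:rank}
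\medskip
\begin{tabular}{@{}lccc@{}}\toprule
&$k=2^{10}$&$k=2^{14}$&$k=2^{18}$\\\midrule
$r=1$&17.5&5.0&1.4\\
$r=2$&12.3&2.3&0.4\\
$r=3$&11.4&1.7&0.3\\\bottomrule
\end{tabular}
\end{table}

\section{The Trimmed Span Capacity}\label{sec:tsc}

Graded matrices are far from exchangeable, and so are matrices whose inner indices stand for quantities of different kinds. We therefore want a measure of difficulty that applies to every input. The capacity of~\cite{bcg} is
\[
\esc_1(A,B)=\max_{i,j\,:\,s_{ij}>0}\ \log_2\frac{\max_l\abs{a_{il}}\cdot\max_l\abs{b_{lj}}}{s_{ij}} .
\]
Let $w_{ij}^{(q)}$ be the $(q+1)$-st largest magnitude among the terms of entry $(i,j)$, or zero if $q\ge k$. The \emph{trimmed span capacity} $\tsc_q(A,B)$ is the infimum of the real $E$ for which there are positive $\sigma_i,\tau_j$ with
\begin{equation}\label{e:tsc}
w_{ij}^{(q)}\le\sigma_i\tau_j\le2^Es_{ij}\qquad\text{whenever }s_{ij}>0 .
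\end{equation}
Thus we seek a rank-one threshold that few terms exceed and that is never far above $\abs A\abs B$. Put
\[
E_q=\ceil{\max(0,\tsc_q(A,B))}.
\]
After taking logarithms, \eqref{e:tsc} is a finite system of weak linear inequalities, so it has a solution with $E=E_q$.

The capacity is nonincreasing in $q$. Like Criterion~1, and unlike the ESC, it is unchanged when $(A,B)$ is replaced by $(D_1AD_2,\,D_2^{-1}BD_3)$ for positive diagonal $D_1,D_2,D_3$. With no trimming, it describes exactly what scaling can achieve.

\begin{proposition}\label{p:scaling}
We have $\tsc_0(A,B)=\inf_D\esc_1(AD,D^{-1}B)$, where $D$ ranges over positive diagonal matrices.
\end{proposition}

Trimming is less easy to implement. The terms above a threshold cannot simply be left out of a GEMM, because zeroing one entry of $A$ removes $n$ terms at once. A few layers solve this problem.

\begin{proposition}\label{p:stairs}
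Let $\sigma_i,\tau_j$ be powers of two, and suppose that $Q$ terms in all satisfy $\abs{a_{il}b_{lj}}>\sigma_i\tau_j$. For each $r\ge1$ there is a plan with $r$ layers, all with outer scales $(\sigma,2\tau)$, such that
\[
\abs T\le(r+1)\,Q^{\frac r{r+1}}(mnk)^{\frac1{r+1}} .
\]
It can be constructed in $O((m+n)k(r+\log mn)+\abs T)$ operations.
\end{proposition}

The next theorem shows that logarithmic trimming removes the entire span from a broad class of inputs. It places no condition on moments, tails, atoms, or zeros.

\begin{theorem}\label{t:independent}
Let $A$ be fixed, let $\nu_1,\dots,\nu_k$ be probability measures on $[0,\infty)$, and let $\kappa\ge1$ and $0<\eta<1$. Suppose that, for all $l$ and $j$, the conditional law of $\abs{b_{lj}}$ given $b_{1j},\dots,b_{l-1,j}$ lies between $\nu_l/\kappa$ and $\kappa\nu_l$. Then, with probability at least $1-\eta$,
\[
\tsc_q(A,B)\le0\qquad\text{for }q=\ceil{3\kappa^2\ln(2mn/\eta)}.
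\]
\end{theorem}

The case $\kappa=1$ covers independent entries with an arbitrary law in each row of $B$. Larger $\kappa$ allows some dependence within a column and some variation between columns. Different columns may depend on each other in any way. By invariance, the conclusion survives all three diagonal scalings.

\section{Attaining the Trimmed Span Capacity}\label{sec:adaptive}

It remains to find the threshold. The inequalities~\eqref{e:tsc} involve order statistics of every dot product, so writing them down directly would cost as much as a floating-point GEMM. We avoid this by treating their two sides differently.

For the left side, entries with about $\mu$ terms above the threshold matter only if they make up a fraction $q/\mu$ of all entries. Each can be recognized from about $k/\mu$ sampled terms. The rarity of such entries and the cost of recognizing them therefore cancel. For the right side, a threshold fitted to a sample of entries suits most of the others. Narrow fixed-point products then reveal $s_{ij}$ at those entries, and we repeat on the rest.

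In this section $m=k=n$, and the nonzero input magnitudes lie in $[2^{-W},2^W]$ for an integer $W\ge2$. An \emph{operation} is an arithmetic operation on $O(M+\log nW)$-bit data, or the conversion of one entry to or from fixed point. Algorithm~\ref{alg:adaptive} accumulates two kinds of constraint on integers $u_i$, $v_j$, $E$:
\begin{align}
2^{u_i+v_j}&\ge\ell&&\text{for each \emph{recorded} triple }(i,j,\ell),\label{e:low}\\
2^{u_i+v_j}&\le2^E\tilde s_{ij}&&\text{for each \emph{resolved} entry }(i,j).\label{e:high}
\end{align}
To resolve an entry from an estimate $s'$ of $s_{ij}$, we set $\tilde s_{ij}=\frac34s'$ and remove the entry from the set $U$ of unresolved entries. To resolve it \emph{directly}, we obtain $s'$ from a native dot product.

The routine \texttt{solve} returns the least $E\ge0$ for which the constraints are feasible, together with a solution $(u,v)$. It is a shortest-path computation, described in Section~\ref{s:adaptive-proof}. The sampling parameters $H=O(n\log nW)$ and $\lambda=O(\log nW)$ are also fixed there.

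\begin{algorithm}[ht]
\caption{Emulation at the trimmed span capacity}\label{alg:adaptive}
\begin{algorithmic}[1]
\REQUIRE $A,B\in F^{n\times n}$; integers $1\le q<n$ and $1\le r\le\ceil{\log_2n}$
\STATE $\rho\gets(n/q)^{1/(r+1)}$
\STATE $U\gets\{(i,j):s_{ij}>0\}$ \COMMENT{one GEMM of the nonzero patterns}
\FOR{each $\mu\in\{4q,8q,16q,\dots\}$ with $\mu<n$}
\FOR{each of $\ceil{H\mu/q}$ independent uniform entries $(i,j)$}
\STATE draw $g=\ceil{\lambda n/\mu}$ terms of $(i,j)$ independently and uniformly
\STATE record $(i,j,\ell)$, where $\ell$ is the $\ceil{g\mu/(2n)}$-th largest magnitude drawn
\ENDFOR
\ENDFOR
\FOR{$r$ rounds, or until $U$ is empty}
\STATE draw $\ceil{H\rho}$ entries of $U$ independently and uniformly, and resolve them directly
\STATE $(u,v,E)\gets\texttt{solve}$; build the plan of Proposition~\ref{p:stairs} for $\sigma_i=2^{u_i}$, $\tau_j=2^{v_j}$
\STATE evaluate the plan on $\abs A,\abs B$ at width $E+\ceil{\log_2n}+6$, obtaining $s'_{ij}$
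\STATE resolve from $s'_{ij}$ every entry of $U$ with $s'_{ij}\ge2^{u_i+v_j-E-1}$
\ENDFOR
\STATE resolve the rest of $U$ directly
\STATE $(u,v,E)\gets\texttt{solve}$; build the plan for $\sigma_i=2^{u_i}$, $\tau_j=2^{v_j}$
\RETURN the plan evaluated on $A,B$ at width $M+E+3$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:adaptive}
Algorithm~\ref{alg:adaptive} meets Criterion~1 on every input and for every outcome of its random choices. On every input, with probability at least $1-1/n$, it uses
\begin{itemize}
\item $r$ integer GEMMs of width at most $M+E_q+6$;
\item at most $r^2+1$ integer GEMMs of width at most $E_q+\ceil{\log_2n}+9$;
\item $qn^2(n/q)^{1/(r+1)}\log^{O(1)}(nW)$ other operations.
\end{itemize}
\end{theorem}

For FP64 inputs as in Theorem~\ref{t:independent}, with the value of $q$ given there, the width is at most 59 bits with high probability. The algorithm is told neither the laws $\nu_l$ nor any scalings that have been applied.

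Let $\omega$ be the exponent of matrix multiplication. Since the integer GEMMs are exact, they may be carried out by any fast algorithm.

\begin{corollary}\label{c:omega}
The product of two $n\times n$ matrices can be computed to Criterion~1 in $n^{\omega+o(1)}M\log^{O(1)}(MW)$ bit operations in each of the following senses:
\begin{enumerate}
\item in expectation, if the hypothesis of Theorem~\ref{t:rank} holds at every entry;
\item with probability at least $1-2/n$, if the hypothesis of Theorem~\ref{t:independent} holds with fixed $\kappa$, up to the three diagonal scalings.
\end{enumerate}
\end{corollary}

\section{Adversarial Inputs}\label{sec:lower}

For lower bounds we allow more than plans. A \emph{scheme} chooses layers and a set $T$ of terms from the magnitudes $\abs A,\abs B$, at no cost. Its scales may be any positive reals, and its parts may overlap or omit terms. Its output at $(i,j)$ may be any function of the magnitudes, of the layer values at $(i,j)$, and of the exact terms of $(i,j)$ that lie in $T$. The scheme is \emph{safe} if it meets Criterion~1 for every choice of signs of the inputs.

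Once their random choices are fixed, both of our algorithms are safe schemes with $r$ layers; an entry computed natively has all of its terms in $T$. The model does not cover encodings of the inputs other than scaling, masking, and rounding.

\begin{theorem}\label{t:lower}
Fix $r\ge1$ and put $h=r+1$. Let $m=k=n$ and $2^M>n^2$, and let $\hat M$ be any width. Let the entries of $A$ and $B$ be independent, each having magnitude
\[
2^{-(\hat M+2)t}\quad\text{with probability }\frac{n^{t/h-1}}{4h}\qquad(t=1,\dots,h),
\]
and equal to zero otherwise. With probability tending to one as $n\to\infty$, uniformly in $M$ and $\hat M$, every safe scheme with $r$ layers of width $\hat M$ has
\[
\abs T\ge\frac{n^{2+1/(r+1)}}{32(r+1)^2}.
\]
\end{theorem}

These inputs satisfy the hypotheses of Theorems~\ref{t:rank} and~\ref{t:independent}. For fixed $r$, the floating-point work of both algorithms is therefore optimal in this model, up to logarithmic factors, in the worst case over the laws. Taking $r=1$ and $\hat M$ large also shows that no choice of scaling can replace trimming.

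There is a converse for individual inputs as well. It applies when every nonzero dot product has more than $q$ terms that are too large to ignore.

\begin{proposition}\label{p:converse}
Suppose that $w^{(q)}_{ij}>k\eps s_{ij}$ whenever $s_{ij}>0$. Consider a safe scheme with any number of layers, all with the same outer scales, and with at most $q$ terms of $T$ in each entry. Its width satisfies $\hat M\ge\frac12\tsc_q(A,B)-1$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Layered Error Bound}

\begin{proof}[Proof of Proposition~\ref{p:safe}]
Write $s=s_{ij}$. We may assume that the entry has $p\le k-2r$ direct terms, since otherwise it is computed natively. Let $\Theta$ be an upper bound for $\sigma_i\tau_j$ over the layers that contain a term of the entry.

Divide the two factors of such a term by $\sigma_id_l$ and $\tau_j/d_l$. Both then have magnitude at most 1, before and after rounding, and rounding moves each by at most $2^{-\hat M-1}$. So the term changes by at most $2^{-\hat M}\Theta$. A term contributes zero to any layer that does not contain it. The errors in the layer values therefore have total magnitude at most $\delta=(k-p)2^{-\hat M}\Theta$.

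We then add $p+r$ real numbers whose magnitudes sum to at most $s+\delta$. By the Jeannerod--Rump bound and $(p+r)\eps\le1$,
\begin{equation}\label{e:error}
\abs{\hat c_{ij}-c_{ij}}\le(p+r)\eps(s+\delta)+\delta\le(p+r)\eps s+2(k-p)2^{-\hat M}\Theta .
\end{equation}
Take $\Theta=2^Es$. The right side is at most $\bigl(p+r+\frac12(k-p)\bigr)\eps s$, which is at most $k\eps s$ because $2r\le k-p$.
\end{proof}

\subsection{The Fixed-Width Algorithm}

\begin{proof}[Proof of Theorem~\ref{t:rank}]
Since $\alpha_{r+1}=\beta_0=k$, every entry of $A$ has a class in $\{0,\dots,r\}$, and all terms of class 0 are direct. A nonzero term of class $t\ge1$ is either direct or contained in layer $t$, but not both. So the algorithm builds a plan.

At an entry that passes, every layer containing one of its terms has $\sigma_i\tau_j\le\up{a_{il}}\up{b_{lj}}\le4s_{ij}$ for some $l$. Proposition~\ref{p:safe} applies with $E=2$. The other entries are computed natively. This proves Criterion~1.

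Now condition on row $i$. The ranks in column $j$ form a uniformly random permutation, because the column is exchangeable and ties are broken at random. The row has at most $\alpha_{t+1}$ entries of class $t$, and each gives a direct term with probability $\beta_t/k$. Using $L\rho^{r+1}=k$,
\[
\alpha_{t+1}\beta_t\le L\rho^{t+1}\beta_t+k\le L\rho^{t+1}(L\rho^{r+1-t}+1)+k\le(L\rho+2)k .
\]
So the expected number of direct terms is at most $(r+1)(L\rho+2)$.

Fix $1\le t\le r$. Suppose that some $l$ has rank at most $\alpha_t$ in the row and at most $\beta_t$ in the column. Its class $t'$ is less than $t$, so $\beta_{t'}\ge\beta_t$ and its term is direct. Its two factors dominate row $i$ of $A_t$ and column $j$ of $B_t$, so the test for layer $t$ succeeds. Since $\alpha_t\beta_t\ge Lk$, the probability that no such $l$ exists is at most
\[
(1-\alpha_t/k)^{\beta_t}\le e^{-L}=1/k .
\]
The entry thus fails with probability at most $r/k$, and a failure costs $k$ products. The expected total is at most
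\[
(r+1)(L\rho+2)+2r+r\le(r+1)(L\rho+5),
\]
which is~\eqref{e:rank}.

Ranking takes $O((m+n)k\log k)$ operations, and forming the layers takes $O(r(m+n)k)$. For each $l$ and $t$, list the $i$ for which $a_{il}$ has class $t$ and the $j$ for which $b_{lj}$ has rank at most $\beta_t$. The direct terms are the Cartesian products of these lists, so each is enumerated in constant time. Testing and evaluating an entry with $p$ direct terms takes $O(p+r)$ operations, apart from any native dot product.
\end{proof}

\subsection{Properties of the Trimmed Span Capacity}

\begin{proof}[Proof of Proposition~\ref{p:scaling}]
Given $D$, let $\sigma_i$ be the largest magnitude in row $i$ of $AD$, and let $\tau_j$ be the largest in column $j$ of $D^{-1}B$. Use 1 for a zero row or column. Then~\eqref{e:tsc} holds with $q=0$ and $E=\esc_1(AD,D^{-1}B)$.

Conversely, suppose that~\eqref{e:tsc} holds with $q=0$. Put $x_l=\max_i\abs{a_{il}}/\sigma_i$ and $y_l=\max_j\abs{b_{lj}}/\tau_j$. Every term satisfies $\abs{a_{il}b_{lj}}\le\sigma_i\tau_j$, so $x_ly_l\le1$. Choose $D_{ll}>0$ with $x_lD_{ll}\le1$ and $y_l/D_{ll}\le1$. Row $i$ of $AD$ is then bounded by $\sigma_i$, and column $j$ of $D^{-1}B$ by $\tau_j$. Hence $\esc_1(AD,D^{-1}B)\le E$.
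\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:stairs}]
We treat each inner index $l$ separately. Put $x_i=\abs{a_{il}}/\sigma_i$ and $y_j=\abs{b_{lj}}/\tau_j$, and renumber so that $x_1\ge\dots\ge x_m$. Let $Q_l$ count the pairs with $x_iy_j>1$. By monotonicity,
\begin{equation}\label{e:hyperbola}
\abs{\{j:x_iy_j>1\}}\le Q_l/i .
\end{equation}

If $Q_l=0$, give every $i$ class 1. Otherwise put $\rho=(mn/Q_l)^{1/(r+1)}$ and $\gamma_t=m\rho^{t-r-1}$. Give $i$ class 0 if $i\le\gamma_1$, and class $t\in\{1,\dots,r\}$ if $\gamma_t<i\le\gamma_{t+1}$. Make all terms of class 0 direct. There are at most $\gamma_1n=\rho Q_l$ of them.

For $t\ge1$, let $x^*$ be the largest $x_i$ in class $t$. If the class is empty or $x^*=0$, layer $t$ receives a zero column and a zero row at index $l$, with $d_l=1$. Otherwise it receives the $a_{il}$ of class $t$ and the $b_{lj}$ with $x^*y_j\le1$, with $d_l=\up{x^*}$. These entries satisfy
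\[
\abs{a_{il}}\le\sigma_id_l,\qquad\abs{b_{lj}}\le\tau_j/x^*\le2\tau_j/d_l .
\]
Make the terms of class $t$ with $x^*y_j>1$ direct. There are none if $Q_l=0$. Otherwise, by~\eqref{e:hyperbola}, there are at most $\gamma_{t+1}Q_l/\gamma_t=\rho Q_l$.

Index $l$ thus contributes at most $(r+1)Q_l^{r/(r+1)}(mn)^{1/(r+1)}$ direct terms. Since $\sum_lQ_l=Q$, H\"older's inequality gives the stated bound. The construction requires only sorting $x$ and $y$ for each $l$ and writing out the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:independent}]
Put $L=\ln(2mn/\eta)$ and
\[
N_i(t)=\sum_l\nu_l\{y:\abs{a_{il}}y>t\}.
\]
This function is nonincreasing and right-continuous, and it tends to zero. Let $t_i$ be the least $t\ge0$ with $N_i(t)\le\kappa L$.

Fix $(i,j)$, and let $X$ count its terms of magnitude above $t_i$. Exposing column $j$ one entry at a time gives
\[
\mathbb E\,e^X\le\exp\bigl((e-1)\kappa N_i(t_i)\bigr)\le e^{2\kappa^2L}.
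\]
By Markov's inequality, $\Pr(X>q)\le e^{-L}$.

If $t_i>0$, letting $t$ increase to $t_i$ shows that $\sum_l\nu_l\{y:\abs{a_{il}}y\ge t_i\}\ge\kappa L$. The same exposure now bounds the probability that no term reaches $t_i$ by $e^{-L}$.

Except with probability $2mne^{-L}=\eta$, we therefore have $w^{(q)}_{ij}\le t_i\le s_{ij}$ at every entry. Take $\tau_j=1$, and take $\sigma_i=t_i$ if $t_i>0$. If $t_i=0$, take any $\sigma_i>0$ smaller than all nonzero $s_{ij}$. Then~\eqref{e:tsc} holds with $E=0$.
\end{proof}

\subsection{The Adaptive Algorithm}\label{s:adaptive-proof}

We first specify \texttt{solve}. Records with $\ell=0$ impose nothing. For fixed $E$, the other constraints~\eqref{e:low} and~\eqref{e:high} read
\[
u_i-(-v_j)\ge\ceil{\log_2\ell},\qquad u_i-(-v_j)\le E+\floor{\log_2\tilde s_{ij}} .
\]
These are integer difference constraints on $2n$ variables. They are feasible exactly when their constraint graph has no negative cycle. In that case, the distances from an auxiliary source form a solution.

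We use the Las Vegas algorithm of Bernstein, Nanongkai, and Wulff-Nilsen~\cite{bnw}. For a graph with $N$ edges and integer weights of magnitude at most $V$, it returns shortest paths or a negative cycle in expected time $N\log^{O(1)}(NV)$.

Step 1 below shows that $\tilde s_{ij}\ge2^{-2W-1}$. So $u_i=2W$, $v_j=0$, $E=4W+1$ is always feasible, and we find the least $E$ by bisection. All edge weights have magnitude $O(W+\log n)$. Hence the output $(u,v,E)$ lies in a set $\mathcal H$ of integer vectors that depends only on $n$ and $W$ and has $\ln\abs{\mathcal H}=O(n\log nW)$. We set
\[
H=\ln\abs{\mathcal H}+\ln(10n^2),\qquad\lambda=12\ln(24Hn^2).
\]

\begin{proof}[Proof of Theorem~\ref{t:adaptive}]
\emph{Step 1: accuracy.}
We claim that every resolved entry has $\frac12s_{ij}\le\tilde s_{ij}\le s_{ij}$. It suffices to show that the estimate used satisfies $\abs{s'-s}\le s/4$, where $s=s_{ij}$. For direct resolution this follows from $n\eps\le\frac1{16}$.

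In a round, put $\theta=2^{u_i+v_j-E}$. Apply~\eqref{e:error} with $\Theta=2^{E+1}\theta$ and $\hat M=E+\ceil{\log_2n}+6$ to obtain
\begin{equation}\label{e:estimate}
\abs{s'_{ij}-s}\le(s+\theta)/16 .
\end{equation}
This also holds for entries that the plan evaluates natively. If $s'_{ij}\ge\theta/2$, then~\eqref{e:estimate} gives $17s\ge7\theta$. So $\theta\le3s$ and $\abs{s'_{ij}-s}\le s/4$, proving the claim. Inequality~\eqref{e:estimate} also shows that the round resolves every entry of $U$ with $s\ge\theta$.

At the last call to \texttt{solve}, every entry with $s_{ij}>0$ is resolved. At such an entry, the outer scales of the final plan have product $2^{u_i+v_j+1}\le2^{E+1}s_{ij}$. No layer contains a term of an entry with $s_{ij}=0$. Proposition~\ref{p:safe} gives Criterion~1, regardless of the random choices.

\emph{Step 2: the records.}
Consider a record $(i,j,\ell)$ made at scale $\mu$, and put $\lambda'=g\mu/n\ge\lambda$. More than $\mu$ terms have magnitude at least $w_{ij}^{(\mu)}$, so the number of such terms drawn has mean at least $\lambda'$. By Chernoff's bound, it is below $\lambda'/2$ with probability at most $e^{-\lambda'/8}$.

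At most $q\le\mu/4$ terms have magnitude above $w_{ij}^{(q)}$, so the number of those drawn has mean at most $\lambda'/4$. It reaches $\lambda'/2$ with probability at most $e^{-\lambda'/12}$. Outside these two events,
\begin{equation}\label{e:record}
w_{ij}^{(\mu)}\le\ell\le w_{ij}^{(q)} .
\end{equation}
There are at most $3Hn$ records. So~\eqref{e:record} holds for all of them, except with probability at most $6Hne^{-\lambda/12}=1/(4n)$. We assume this from now on.

\emph{Step 3: the width.}
Take a solution of~\eqref{e:tsc} with $E=E_q$, and put $u_i=\ceil{\log_2\sigma_i}$ and $v_j=\ceil{\log_2\tau_j}$. By~\eqref{e:record}, it satisfies every constraint~\eqref{e:low}. At a resolved entry,
\[
2^{u_i+v_j}\le4\sigma_i\tau_j\le2^{E_q+2}s_{ij}\le2^{E_q+3}\tilde s_{ij}.
\]
So every call to \texttt{solve} returns $E\le E_q+3$. This gives both bounds on the width.

\emph{Step 4: few terms exceed the threshold.}
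For a vector in $\mathcal H$, let $X_{ij}$ count the terms of $(i,j)$ whose magnitude exceeds $2^{u_i+v_j}$. Call the vector \emph{$\mu$-heavy} if $X_{ij}>\mu$ at more than a fraction $q/\mu$ of the entries.

For a fixed $\mu$-heavy vector, the sample at scale $\mu$ misses all of those entries with probability at most $e^{-H}$. If the sample hits one, then~\eqref{e:record} gives $\ell\ge w^{(\mu)}_{ij}>2^{u_i+v_j}$, so the vector violates~\eqref{e:low}. Except with probability $\abs{\mathcal H}e^{-H}=1/(10n^2)$ for each scale, no output of \texttt{solve} is therefore $\mu$-heavy.

An entry with $X_{ij}>4q$ has $\mu<X_{ij}\le2\mu$ for one of the scales $\mu$. Hence, for every output of \texttt{solve},
\[
Q=\sum_{i,j}X_{ij}\le4qn^2+\sum_\mu2\mu\cdot\frac q\mu\,n^2\le(4+2\log_2n)\,qn^2 .
\]
By Proposition~\ref{p:stairs}, every plan that is built has $O(r\rho qn^2\log n)$ direct terms.

\emph{Step 5: progress in each round.}
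Condition on the set $U$ at the start of a round. Call a vector in $\mathcal H$ \emph{poor} if $2^{u_i+v_j-E}>s_{ij}$ at more than $\abs U/\rho$ entries of $U$.

For a fixed poor vector, the sample of the round misses all of those entries with probability at most $e^{-H}$. If the sample hits one, the vector violates~\eqref{e:high}, because $\tilde s_{ij}\le s_{ij}$. Except with probability $1/(10n^2)$, the output of \texttt{solve} is therefore not poor. By Step~1, at most $\abs U/\rho$ entries then survive the round. After the last round,
\[
\abs U\le n^2\rho^{-r}=\rho qn .
\]

\emph{Step 6: totals.}
The GEMMs are the pattern product, $r$ in each round, and $r$ at the end. Making the records takes $O(H\lambda n/q)$ draws at each scale. Direct resolution takes $O(H\rho n)$ operations in each round and $O(\rho qn^2)$ at the end. Step~4 bounds the cost of building and evaluating the $r+1$ plans.

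Each shortest-path instance has $O(Hn+n^2)$ edges. We restart any run that takes more than twice its expected time bound. All runs then finish within $n^2\log^{O(1)}(nW)$ operations, except with probability $1/(4n)$.

The total failure probability is at most $2/(4n)+2\ceil{\log_2n}/(10n^2)<1/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:omega}]
Take $r=\ceil{\log_2n}$, so that $n^{1/(r+1)}\le2$. For part 1, apply Theorem~\ref{t:rank}. For part 2, Theorem~\ref{t:independent} with $\eta=1/n$ gives $E_q=0$ for some $q=O(\log n)$. We have $q<n$ for large $n$, and then Theorem~\ref{t:adaptive} applies.

In both cases there are $O(\log^2n)$ integer GEMMs of width $O(M)$ and $n^2\log^{O(1)}(nW)$ other operations. Each such GEMM takes $n^{\omega+o(1)}M\log^{O(1)}M$ bit operations.
\end{proof}

\subsection{Lower Bounds}

\begin{lemma}\label{l:flip}
In a safe scheme, every term with $\abs{a_{il}b_{lj}}>k\eps s_{ij}$ either lies in $T$ or has $\hat a_{il}\hat b_{lj}\ne0$ in some layer.
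\end{lemma}

\begin{proof}
Otherwise, changing the sign of $a_{il}$ changes none of the data from which $\hat c_{ij}$ is formed. It changes $c_{ij}$ by more than $2k\eps s_{ij}$. So Criterion~1 fails for one of the two signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Put $\rho=n^{1/h}$, $c=1/(4h)$, and $K=c^2\rho n^2$. Say that an input entry of magnitude $2^{-(\hat M+2)t}$ has \emph{level} $t$. This happens with probability $p_t=c\rho^t/n$. Call a nonzero term \emph{main} if the levels of its factors sum to $h+1$, and \emph{large} if they sum to less.

By Chernoff's bound and a union bound, the following two statements hold with probability tending to one:
\begin{enumerate}
\item[(a)] every column of $A$ and every row of $B$ has $(1+o(1))c\rho^t$ entries of level $t$, for each $t$;
\item[(b)] every entry of the product has at most $2hc^2\rho$ main terms, which is twice the mean.
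\end{enumerate}
By (a), there are $(h+o(1))K$ main terms and $(h-1+o(1))c^2n^2\le hc^2n^2$ large terms. By (b), at most $hc^2n^2\cdot2hc^2\rho=K/8$ main terms share an entry with a large term. Every other main term is a largest term of its entry. Its magnitude is thus at least $s_{ij}/n>n\eps s_{ij}$, and Lemma~\ref{l:flip} applies to it.

We next bound the number of main terms that one layer can represent. Given scales $\sigma,d$, define
\[
P_t=\bigl\{(i,l):2^{-\hat M-1}\sigma_id_l\le2^{-(\hat M+2)t}\le\sigma_id_l\bigr\}.
\]
These sets are disjoint, so $\sum_t\abs{P_t}\le n^2$. An entry $a_{il}$ of level $t$ has $\hat a_{il}\ne0$ only if $(i,l)\in P_t$.

The sets $P_t$ are determined by the signs of $2hn^2$ affine functions of $(\log\sigma,\log d)\in\mathbb R^{2n}$. An arrangement of $N$ hyperplanes in $\mathbb R^D$ has at most $\sum_{i\le D}2^i\binom Ni$ faces. So there are only $e^{O(n\log n)}$ possible tuples $(P_1,\dots,P_h)$.

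For a fixed tuple, the number $Z_t$ of entries of level $t$ in $P_t$ is binomial with mean $p_t\abs{P_t}\le p_tn^2$. Put $\xi=1/(4h^2)$. Bernstein's inequality gives
\[
\Pr\bigl(Z_t>p_t(\abs{P_t}+\xi n^2)\bigr)\le e^{-\xi^2p_tn^2/3}\le e^{-\xi^2c\rho n/3}.
\]
Since $\rho/\log n\to\infty$, with probability tending to one we have $Z_t\le p_t(\abs{P_t}+\xi n^2)$ for all $t$ and all scales at once.

By (a), and since $p_t\cdot c\rho^{h+1-t}=c^2\rho$, the number of main terms with $\hat a_{il}\ne0$ in any one layer is then at most
\[
(1+o(1))\sum_tZ_t\,c\rho^{h+1-t}\le(1+h\xi+o(1))K .
\]
The $r$ layers together account for at most $(r+\frac14+o(1))K$ main terms. By Lemma~\ref{l:flip}, for large $n$,
\[
\abs T\ge\left(h-r-\tfrac14-\tfrac18-o(1)\right)K\ge\frac K2=\frac{n^{2+1/h}}{32h^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:converse}]
Let $s_{ij}>0$. One of the $q+1$ largest terms of the entry, say $a_{il}b_{lj}$, is not in $T$. By Lemma~\ref{l:flip}, both of its factors are nonzero after rounding in some layer. Therefore
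\[
2^{-2\hat M-2}\sigma_i\tau_j\le\abs{a_{il}b_{lj}}\le\sigma_i\tau_j .
\]
Since $w_{ij}^{(q)}\le\abs{a_{il}b_{lj}}\le s_{ij}$, the common outer scales satisfy~\eqref{e:tsc} with $E=2\hat M+2$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Brower, Caday, and Gunnels~\cite{bcg}, from which we take Criterion~1, the width convention, and $\esc_1$. They build on the ESC of Schwarz et al.~\cite{schwarz} and credit its rigorous worst-case analysis to Fasi, Mary, and Mikaitis. Proposition~\ref{p:safe} is their argument adapted to several layers. The average-case analysis in~\cite{bcg} concerns the size of the rounding error and still leads to a width that grows with the span. Ours keeps the worst-case error bound and averages the cost. Demmel et al.~\cite{demmel} define the componentwise grade~A and discuss diagonal scaling as a way to narrow the exponent range. \'Swirydowicz et al.~\cite{swirydowicz} show experimentally that Ozaki-II is sensitive to inner scaling.

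Several of our ingredients have precedents. Ballard et al.~\cite{ballard} analyze inner and outer scaling for fast matrix multiplication. Minimizing the range of a single matrix by row and column scaling goes back to Fulkerson and Wolfe~\cite{fw}. Dettmers et al.~\cite{dettmers} separate outliers from an integer GEMM in neural network inference, without a componentwise guarantee. Combining rank buckets, matrix products, and direct enumeration is the method of Matou\v sek's dominance product~\cite{matousek}. The rounds of Algorithm~\ref{alg:adaptive} follow the constraint-sampling idea of Clarkson~\cite{clarkson}.

The observation that two randomly aligned sorted lists meet after about $\sqrt k$ steps underlies the algorithms of Fagin~\cite{fagin} and of McAuley and Caetano~\cite{mc}. Nearly quadratic average-case algorithms are known for all-pairs shortest paths~\cite{mt} and for min-plus products~\cite{fm}. Those algorithms find only the extreme term of each entry. A floating-point product must also sum the terms that are too large to ignore, and these may be nearly all of them. Our layers compute that sum at a fixed width.

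\section{Conclusion}\label{sec:conclusion}

For any fixed $A$, the classical FP64 bound can be met at a width of 57 bits if the columns of $B$ have exchangeable entries. With high probability it can be met at 59 bits if the entries of $B$ are independent with one law for each row. In both cases, $r$ full-width integer GEMMs leave about $k^{1/(r+1)}$ floating-point products per entry, and this exponent is optimal for the schemes of Section~\ref{sec:lower}. On general square inputs, the trimmed span capacity takes the place of the ESC and can be attained without being known in advance.

Some inputs remain expensive. Test~2c of~\cite{demmel} correlates the magnitudes of $A$ and $B$ by design; our algorithms stay accurate on it, but we claim no saving there. The logarithmic factors in Algorithm~\ref{alg:adaptive} are also large. Algorithm~\ref{alg:rank} needs only sorting and sparse products beyond the integer GEMMs, which makes it the natural one to implement and measure first.

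\end{document}
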